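# Universal Averaging Weights for Criterion Filtering and Mann Iteration: Stability Results in Finite Dimensions

Claude

*Autonomous unpublished manuscript*

ABSTRACT

A criterion filter evaluates policies by a weighted average of past return functions. Its stability is studied here when the state distribution depends on the current policy in an unknown way. One array of nonnegative weights, drawn at random in advance and independently of the problem, is shown to serve for every continuous problem with compact policy set and finite-dimensional return functions. Outside a fixed set of periods of density zero, the estimates almost surely approach the set of self-confirming criterion functions. In the same sense, the array makes Mann's mean value iteration approach the fixed points of any continuous self-map of any finite-dimensional compact convex set. A nonrandom array gives convergence in density for all maps with a prescribed modulus of continuity. No averaging array gives convergence without exceptional periods, even for smooth maps of a disk.

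## 1. INTRODUCTION

Tesfatsion [16] proposed that an adaptive controller should update its criterion function directly, by a linear filter acting on past return functions, and then act myopically. Her stability theorems require the controller to know a partition of the policies into classes that generate the same state distribution. She left the general choice of filter weights open.

Often no useful partition exists, because each of a continuum of policies has its own effect on the states. Equal weights may then produce permanent oscillation. The question is whether other weights, assigned before anything is known about the problem, can restore stability.

This question contains a basic one about fixed points. For a quadratic return function the filter becomes the process of Mann [13],

$$x_n=H(0,n)\,x_0+\sum_{j=1}^{n-1}H(j,n)\,g(x_j),\tag{1.1}$$

where $g$ is a continuous self-map of a compact convex set, and the weights in each row are nonnegative with sum one. The process never compares two points or tests a residual. Can a single array $H$ nevertheless find the Brouwer fixed points of every $g$?

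Sec. 2 formulates the control problem. In Sec. 3 the following answers are obtained, for all finite dimensions at once.

1. There is a random array such that, for each continuous $g$, the points $x_n$ almost surely approach the set of fixed points along a nonrandom set of periods of density one. With a convexified notion of fixed point, $g$ may be merely Borel and may be observed with bounded noise (Theorem 3.8). The stability theorem for the criterion filter follows (Theorem 3.9).
2. For any prescribed modulus of continuity, a nonrandom array makes the time average of $|g(x_n)-x_n|$ tend to zero. One array serves for all Hölder maps (Theorem 3.10).
3. For any averaging array, random or not, some smooth map of the disk has a unique fixed point to which the full sequence fails to converge (Theorem 3.11).

On an interval, equal weights suffice [13, 9]. In higher dimensions the familiar convergence theorems restrict the map. For example, Ishikawa's scheme [10] treats Lipschitz pseudocontractions, for which the usual one-step Mann recursion can already fail [4]. Instability of equal weights in learning problems goes back to Shapley [15] and Bray [3]. Toonsi and Shamma [17] show that each time-invariant linear higher-order modification of gradient play is unstable in some game.

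The closest general results let the data determine the next step in a nonlinear way. McLennan and Tourky [14] average past values of the map, but obtain the weights by solving a game at every step. Kakade and Foster [11] and Foster and Hart [8] obtain approximate equilibrium in most periods from forecasts that require a fixed-point computation in each period. Farina and Perdomo [7] show that no-regret algorithms produce a stable mixture under arbitrary policy dependence. Their notion concerns average returns and does not require the policies in the mixture to be optimal. In the present paper the weights are independent of all observations.

## 2. CRITERION FILTERS WITH PREASSIGNED WEIGHTS

PROBLEM 2.1. In each period $n$ a decision maker selects a policy $\theta_n$ from a compact metric space $\Theta$. A state $\omega_n$ is then observed, and the return is $W(\omega_n,\theta_n)$. Given the past and $\theta_n$, the state has distribution $\sigma(\cdot\,|\theta_n)$, where $\sigma$ is an unknown Markov kernel. Two conditions are imposed.

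(F) $W$ is measurable in $\omega$, and the sections $W(\omega,\cdot)$ form a bounded subset of a finite-dimensional subspace of $C(\Theta)$.

(U) The function $U_\theta\equiv\int W(\omega,\cdot)\,\sigma(d\omega|\theta)\in C(\Theta)$ depends continuously on $\theta$.

Both hold if there are finitely many states and $W$ and $\sigma$ are continuous in $\theta$.

For a probability measure $\nu$ on $\Theta$, let $U_\nu\equiv\int U_\theta\,\nu(d\theta)$. Call $\nu$ *self-confirming* if it is concentrated on the maximizers of $U_\nu$. Every policy in use is then optimal against the states that the policies in use generate. This is the counterpart of the local maxima in [16]. Like them, it need not be globally optimal.

An *averaging array* is a family $H(j,n)\geq0$, $0\leq j<n$, with $\sum_jH(j,n)=1$. It is *regular* if $\lim_nH(j,n)=0$ for each $j$. A random array is understood to be drawn before period 1.

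PROCEDURE 2.2. Specify an averaging array $H$, a prior criterion function $\hat W_1\in C(\Theta)$, and a Borel rule that selects a maximizer of each continuous function. In period $n\geq1$:

*Filter:* Form
$$\hat W_n=H(0,n)\hat W_1+\sum_{j=1}^{n-1}H(j,n)W(\omega_j,\cdot).$$

*Control:* Let $\theta_n$ be the selected maximizer of $\hat W_n$, and observe $\omega_n$.

ILLUSTRATION 2.3 (A forecast that affects its object). Let $\Theta\subset R^d$ be compact and convex, and let the forecast $\theta$ produce the state $g(\theta)\in\Theta$. Take $W(\omega,\theta)=2\,\omega\cdot\theta-|\theta|^2$ and $\hat W_1=W(x_0,\cdot)$ with $x_0\in\Theta$. Then $\theta_n$ is exactly the point $x_n$ in (1.1).

The following process includes both (1.1) and Procedure 2.2.

PROCESS 2.4. Let $K\subset R^d$ be compact and convex, and let $Y_0\in K$. Let $Q$ be a Borel Markov kernel on $K$ with mean $g(x)\equiv\int y\,Q(x,dy)$. In period $n$ put
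$$x_n=\sum_{j=0}^{n-1}H(j,n)Y_j .$$
Given $H$ and the past, the *output* $Y_n$ has distribution $Q(x_n,\cdot)$.

Write $\operatorname{Fix}g$ for the set of $x\in K$ that lie in the closed convex hull of $\{g(y):y\in K,\ |y-x|\leq\delta\}$ for every $\delta>0$. For continuous $g$ this is the ordinary set of fixed points.

## 3. STABILITY

Smooth maps are treated first. For an irreducible map, either some fixed point can be reached by damped iteration, or the map itself can be used to amplify and reverse small displacements. In the second case subtraction can be performed by averaging, and a Newton method becomes available. These local solutions are combined in Theorem 3.6. Smoothness is then removed by random perturbation of the weights.

DEFINITION 3.1. A *scheme* $\tau$ is a finite expression built from a symbol $x$ by applying a symbol $g$ and forming convex combinations with fixed real coefficients. For a continuous self-map $g$ of a compact convex set, its value is denoted by $\tau(g,x)$. Its *residual* is
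$$r_\tau(g,x)\equiv|g(\tau(g,x))-\tau(g,x)|.$$
Let $K(g,x)$ be the closure of the set of all such values. This is the smallest closed convex $g$-invariant set containing $x$.

A *circuit* is built in the same way from two symbols $x$ and $y$. For given $g$ and $x$, it is regarded as a map of $y$.

A *system* is a triple $z=(K,g,x)$ with the following properties. The set $K\subset R^m$, $m\geq1$, is compact and convex with nonempty interior, and $x\in K$. The map $g:K\to K$ is continuous, and has a derivative $Dg$ on the interior that extends continuously to $K$. The system is *primitive* if

(a) $K=K(g,x)$;

(b) $I-Dg(y)$ is invertible at every fixed point $y$;

(c) no subspace other than $0$ and $R^m$ is invariant under all $Dg(y)$, $y\in K$.

The distance between two systems in $R^m$ is the Hausdorff distance between their sets $\{(y,g(y),Dg(y)):y\in K\}$ plus the distance between their initial points. This metric is separable. The value and derivative of a circuit are jointly continuous in the system and the argument $y$.

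Circuits are closed under composition and convex combination. Under (a), the values of schemes form a dense convex subset of $K$. Every interior point of $K$ is therefore such a value, and can be used as a constant in a circuit.

The spectral radius is denoted by $\operatorname{spr}$. The first lemma is akin to theorems on stable fixed points of order-preserving maps [6], but it requires no order on $R^m$.

LEMMA 3.2. *Let $(K,g,x)$ be a system. Let $\mathcal S$ be a closed convex cone of matrices that is closed under multiplication and contains $I$ and every $Dg(y)$. If $\mathcal S\cap(-\mathcal S)=\{0\}$, then $g$ has a fixed point $y$ with $\operatorname{spr}Dg(y)\leq1$.*

PROOF. Since $\mathcal S$ is closed and pointed, some linear functional $\ell$ satisfies $\|S\|\leq\ell(S)$ on $\mathcal S$. Let $O$ be the interior of $K$. Let $X_0$ be the convex set of $C^1$ maps $u:O\to K$ with $Du\in\mathcal S$ everywhere. For $u\in X_0$ and a test function $\varphi\geq0$ on $O$, integration by parts gives
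$$\int\varphi\|Du\|\leq\int\varphi\,\ell(Du)\leq\text{const}\int|\nabla\varphi| ,$$
with a constant independent of $u$. By the compactness theorem for functions of locally bounded variation [1, Theorem 3.23], the closure $X$ of $X_0$ in $L^1(O)$ is compact. Each $u\in X$ has locally bounded variation, and $\int\varphi\,dDu\in\mathcal S$ for all such $\varphi$.

Fix $s\in(0,1)$. The $L^1$-continuous map $u\mapsto(1-s)\operatorname{id}+s\,g\circ u$ preserves $X_0$, and hence $X$. By Schauder's theorem it has a fixed point $u\in X$.

A function of locally bounded variation is approximately differentiable almost everywhere, and its approximate differential is the density of the absolutely continuous part of $Du$ [1, Theorem 3.83]. Here that density lies in $\mathcal S$ almost everywhere. At a suitable point $c\in O$, with $y=u(c)$ and $A=sDg(y)$, the chain rule therefore gives some $S\in\mathcal S$ such that
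$$y=(1-s)c+sg(y),\qquad S=(1-s)I+AS.$$
It follows that $S=(1-s)\sum_{j<n}A^j+A^nS$, and all the terms belong to $\mathcal S$. Thus $(1-s)\|A^j\|\leq\ell(S)$ for all $j$, so $\operatorname{spr}A\leq1$. Let $s\to1$ and take a cluster point of the points $y$. ■

LEMMA 3.3. *Let $(K,g,x)$ be primitive, and suppose $\operatorname{spr}Dg>1$ at every fixed point. For an interior point $p$ of $K$, put*
$$\mathcal D\equiv\{DP(p):P\text{ is a circuit with }P(p)=p\}.$$
*Then $\mathcal D$ is a real algebra containing $I$ and every $Dg(y)$.*

PROOF. The set $\mathcal D$ is convex, is closed under multiplication, and contains $0$ and $I$.

Let $y$ be an interior point and $R$ any circuit. For some $\eta>0$ depending on $y$ but not on $R$, the maps
$$v\mapsto y+\eta(v-p),\qquad v\mapsto p+\eta(v-R(y))$$
are convex combinations of the identity with interior constants. Composing $R$ with the first map on the inside and the second on the outside gives
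$$\eta^2DR(y)\in\mathcal D.\tag{3.1}$$

Let $\mathcal S$ be the closure of the cone generated by $\mathcal D$. By (3.1) it contains every $Dg(y)$. The algebra $\mathcal A\equiv\mathcal S-\mathcal S$ acts irreducibly by (c), and is therefore simple by Wedderburn's theorem. The subspace $\mathcal S\cap(-\mathcal S)$ is a two-sided ideal of $\mathcal A$, and is nonzero by Lemma 3.2. Hence $\mathcal S=\mathcal A$. A dense convex subset of a finite-dimensional space is the whole space, so $\mathcal D$ generates $\mathcal A$ as a cone.

For $s<1$, Brouwer's theorem gives a fixed point $y_s$ of the circuit $(1-s)p+sg$. This point is interior. Along some sequence $s\to1$,
$$y_s\to y^*,\qquad g(y^*)=y^*.\tag{3.2}$$
Thus $\operatorname{spr}(sDg(y_s))>1$ for some $s<1$. Applying (3.1) at $y_s$ to the iterates of this circuit shows that $\mathcal D$ is unbounded.

The recession cone $\{M:tM\in\overline{\mathcal D}\text{ for all }t\geq0\}$ is consequently nonzero. It is invariant under left and right multiplication by $\mathcal D$, and hence by $\mathcal A$. It is therefore an ideal, and equals $\mathcal A$. Thus $\mathcal D$ is dense in $\mathcal A$, and convexity gives $\mathcal D=\mathcal A$. ■

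The next lemma turns approximate reversal into exact linear operations. It is suggested by the negative-feedback amplifier [2], and its proof uses the iteration familiar from the open mapping theorem.

LEMMA 3.4. *Let $D$ be a closed convex subset of a Banach space with $0\in D$, and let $r>0$. Suppose that for every $h\in D$ with $\|h\|\leq r$ there is $q\in D$ with*
$$\|q+32h\|\leq\tfrac12\|h\|.$$
*Then $D$ contains every element of its closed linear span whose norm is at most $2^{-10}r$.*

PROOF. Normalize $r=1$, and let $B\equiv\{h\in D:\|h\|\leq1\}$. Let $G$ be the convex hull of $0$ and the vectors $\pm h/\sqrt{\|h\|}$, where $0\neq h\in B$. This set is bounded and symmetric.

Take $h\in B$ with $t=\|h\|>0$, choose $q$, and put $e=(q+32h)/33$. Then $e\in B$, $\|e\|\leq t/64$, and $\|q\|\leq64t$. Moreover,
$$-h=\frac q{32}-\frac{33}{32}e,\qquad\frac{33}{32}e\in\frac{\sqrt t}4G.$$

If $t\leq1/64$, then $q\in B$, so $q\in8\sqrt t\,G$. In this case $\pm h/\sqrt t\in\frac12G$.

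If $t>1/64$, then $h/\sqrt t\in8B$. Also $q\in64tB$, so $-h/\sqrt t\in2B+\frac14G$.

By convexity, $G\subseteq8B+\frac12G$. Iterating this inclusion and using the closedness of $B$ gives $G\subseteq16B$. Hence
$$h\in B,\quad\|h\|\leq2^{-10}\quad\Longrightarrow\quad\pm2h\in B.\tag{3.3}$$
By (3.3) and convexity, any $w$ in the span of $D$ satisfies $2^{-n}w\in B$ for large $n$. If $\|w\|\leq2^{-10}$, repeated doubling gives $w\in B$. Taking closures completes the proof. ■

THEOREM 3.5. *There is a countable family $\mathcal T$ of sequences of schemes such that, for every primitive system, the values of some sequence in $\mathcal T$ converge to a fixed point.*

PROOF. Fix a primitive system $z_0=(K,g,x)$. By separability it suffices to find one sequence that works throughout a neighborhood of $z_0$.

For a bounded neighborhood $N$, let $C$ be the closure of the functions $z\mapsto\tau(g_z,x_z)$ in the supremum norm over $N$. This is a convex set of continuous functions. Circuits act on it pointwise in $z$. They preserve $C$, because each is Lipschitz uniformly over $N$. We seek $u\in C$ with $g(u)=u$. The neighborhood will be shrunk finitely many times, and members of $C$ restrict to members of the new $C$.

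*Step 1: Attracting points.* Suppose a circuit $F$ has, at $z_0$, a fixed point $y$ with $\operatorname{spr}DF(y)<1$. In a suitable norm, $\|DF_z\|\leq a<1$ within some distance $\beta$ of $y$, for all $z$ near $z_0$. By (a), and after shrinking $N$, some scheme has values $v$ satisfying $|v-y|<\beta/2$ and $|F(v)-v|<(1-a)\beta/2$ on $N$. The iterates $F^n(v)$ stay within distance $\beta$ of $y$. They converge uniformly to some $u\in C$ with $F(u)=u$ and $u(z_0)=y$.

If $\operatorname{spr}Dg\leq1$ at some fixed point of $g$, then by (b) this argument applies to $F=(\operatorname{id}+g)/2$, and the proof is finished. Assume henceforth that there is no such fixed point.

*Step 2: An interior point of $C$.* Choose an interior point $p$ of $K$, and take $y^*$ from (3.2). Put
$$A=Dg(y^*),\quad M=(I-A)^{-1},\quad b=2+\|M\|+\|I-A\|,\quad\delta=\frac1{4b}.$$
Since $M$ is a polynomial in $A$, Lemma 3.3 supplies circuits $P$ and $R$ that fix $p$ and satisfy $DP(p)=-32I$ and $DR(p)=M$. Choose $r,\beta>0$ and $N$ so that, for $z\in N$ and $y\in K_z$,
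$$\|DP_z(y)+32I\|\leq\tfrac12,\quad\|DR_z(y)-M\|\leq\delta\qquad\text{if }|y-p|\leq2r,\tag{3.4}$$
$$\|sDg_z(y)-A\|\leq\delta\qquad\text{if }|y-y^*|\leq\beta,\ 1-\beta\leq s\leq1.\tag{3.5}$$

Step 1, applied to $(32\operatorname{id}+P)/33$, gives $\tilde p\in C$ with $P(\tilde p)=\tilde p$ and $\tilde p(z_0)=p$. We may assume $\|\tilde p-p\|\leq r$. By (3.4), Lemma 3.4 applies to $C-\tilde p$, with $q=P(\tilde p+h)-\tilde p$. Let $L$ be the closed linear span of $C-\tilde p$, and put $\varrho=2^{-10}r$. Then
$$h\in L,\quad\|h\|\leq\varrho\quad\Longrightarrow\quad\tilde p+h\in C.\tag{3.6}$$
For $w\in L$, put $w'=[R(\tilde p+tw)-R(\tilde p)]/t$ with $t>0$ small. By (3.4) and (3.6),
$$w'\in L,\qquad\|w'-Mw\|\leq\delta\|w\|.\tag{3.7}$$
The same argument gives (3.6) and (3.7), with the same constants, on every smaller neighborhood.

*Step 3: Newton continuation.* Let $\Delta$ bound the diameters of the sets $K_z$. Put
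$$\kappa=\varrho/b,\qquad\gamma=\min\{1/2,\ \kappa/(4\Delta)\},\qquad G_s(u)=(1-s)\tilde p+sg(u).$$
Choose $s_0<1$ from the sequence in (3.2) so that
$$1-s_0\leq\beta,\qquad|y_{s_0}-y^*|<\beta/2,\qquad b\kappa(1-s_0)/\gamma\leq\beta/2.$$
Define $s_n$ by $1-s_n=(1-\gamma)^n(1-s_0)$.

The interior point $y_{s_0}$ is the value at $z_0$ of a scheme. After shrinking $N$, this scheme defines $u_0\in C$ that satisfies $\|u_0-y^*\|\leq\beta/2$ and the case $n=0$ of
$$\|G_{s_n}(u_n)-u_n\|\leq\kappa(1-s_n).\tag{3.8}$$

Given $u_n\in C$ satisfying (3.8), write $s=s_n$ and $w=G_s(u_n)-u_n\in L$. Put $u_{n+1}=u_n+w'$. Then $\|w'-w\|\leq b\|w\|\leq\varrho(1-s)$, so (3.6) gives
$$u_{n+1}=(1-s)\Big[\tilde p+\frac{w'-w}{1-s}\Big]+sg(u_n)\in C.$$
Also $\|u_{n+1}-u_n\|\leq b\kappa(1-s_n)$. These bounds sum to at most $\beta/2$, so (3.5) applies between $u_n$ and $u_{n+1}$. Consequently
$$\|G_s(u_{n+1})-u_{n+1}\|\leq\|w-(I-A)w'\|+\delta\|w'\|\leq\delta b\|w\|\leq\tfrac14\kappa(1-s).$$
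Replacing $s$ by $s_{n+1}$ adds at most $\gamma(1-s)\Delta\leq\frac14\kappa(1-s)$. Since $\gamma\leq1/2$, (3.8) holds for $n+1$.

The sequence $(u_n)$ converges in $C$, and by (3.8) its limit is fixed by $g$. ■

The sequence supplied by Theorem 3.5 depends on the system, and a filter has no means of choosing among sequences. The next proof avoids that choice by means of a minimal invariant convex set, a device used by Kirk [12] for nonexpansive maps. Sard's theorem is used as in homotopy methods [5].

THEOREM 3.6. *Let $B\subset R^d$ be a closed ball, let $\mathcal F$ be a compact subset of $C^1(B,B)$, and let $\varepsilon>0$. There are schemes $\tau_1,\ldots,\tau_J$ such that*
$$\frac1J\sum_{j=1}^Jr_{\tau_j}(f,x)<\varepsilon\qquad\text{for all }f\in\mathcal F,\ x\in B.$$

PROOF. *Step 1: Nondegenerate families.* Let $(f_z,x_z)\in C^1(B,B)\times B$ depend measurably on a point $z$ of a probability space. Assume that, almost surely,

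(R) at each fixed point $y\in K(f_z,x_z)$, the matrix $I-Df_z(y)$ is injective on the linear space parallel to $K(f_z,x_z)$.

We show that schemes with arbitrarily small expected residual exist.

Let $C$ be the $L^2$ closure of the functions $z\mapsto\tau(f_z,x_z)$. It is convex, weakly compact, and invariant under pointwise application of $f$. By Zorn's lemma it contains a minimal nonempty closed convex invariant set $C_0$. For each $u\in C_0$, minimality implies that the functions $\tau(f,u)$ are dense in $C_0$. Hence, for any $u,v\in C_0$,
$$K(f_z,u(z))=K(f_z,v(z))\subseteq K(f_z,x_z)\quad\text{a.s.}\tag{3.9}$$

Fix $u\in C_0$. For each sequence $T=(\tau_n)$ in $\mathcal T$, weak compactness and Mazur's theorem give $u_T\in C_0$ that is an almost sure limit of convex combinations of successively later tails of $(\tau_n(f,u))$. Since $\mathcal T$ is countable, these limits, condition (R), and (3.9) for all $v=u_T$ hold outside one null set.

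Fix $z$ outside this set and suppress it from the notation. Suppose that $K\equiv K(f,u)$ is not a single point. The linear space $V$ parallel to $K$ is invariant under all $Df(y)$, $y\in K$. Let $E$ be a maximal proper subspace of $V$ with this invariance property. Let $\pi$ be the affine projection along $E$ from the affine hull of $K$ onto a copy of $V/E$.

If $y,y'\in K$ and $y-y'\in E$, integration along the segment gives $f(y)-f(y')\in E$. Thus $f$ induces a continuous map $\bar f$ of $\pi K$. The matrix induced by $Df(y)$ on $V/E$ depends only on $\pi y$. For relative interior points this follows by differentiation. For two boundary points in one fiber it follows by moving both toward a common relative interior point. Hence $(\pi K,\bar f,\pi u)$ is a system.

This system is primitive. Condition (a) holds because schemes commute with $\pi$, and (c) holds by maximality of $E$. For (b), the fiber in $K$ over a fixed point of $\bar f$ is compact, convex, and invariant, so it contains a fixed point $y$ of $f$. By (R), $I-Df(y)$ is invertible on $V$, and hence on $V/E$.

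By Theorem 3.5, for some $T\in\mathcal T$ the points $\pi\tau_n(f,u)$ converge to a fixed point of $\bar f$. Then $u_T$ lies in the invariant fiber over that point. So $K(f,u_T)$ is a proper subset of $K$, contrary to (3.9).

It follows that $u(z)$ is almost surely a fixed point. Since $u\in C$, the assertion of this step is proved.

*Step 2: Removal of* (R). Let $\mu$ be a Borel probability measure on $\mathcal F\times B$, and let $0<\eta<1$. Enumerate the schemes with rational coefficients. For $n$ large, the values of the first $n$ have the same affine hull as $K(f,x)$ on a Borel set $Z$ with $\mu(Z)>1-\eta$.

For a positive probability vector $\lambda\in R^n$, let $c_\lambda$ be the corresponding average of these values, and put
$$f_\lambda=\eta c_\lambda+(1-\eta)f.$$
Take $(f,x)\in Z$. Then $K(f_\lambda,x)\subseteq K(f,x)$. The fixed points of $f_\lambda$ in $K(f,x)$ are relative interior points, and they solve
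$$[y-(1-\eta)f(y)]/\eta=c_\lambda.$$
Apply Sard's theorem for $C^1$ maps between spaces of equal dimension, within the affine hull of $K(f,x)$. It shows that $(f_\lambda,x)$ satisfies (R) for almost every $\lambda$.

The exceptional triples $(f,x,\lambda)$ form an analytic set, so Fubini's theorem applies. Thus one $\lambda$ works for almost all of $Z$. A scheme in $f_\lambda$ is also a scheme in $f$, and $|f_\lambda-f|\leq\eta\operatorname{diam}B$. Applying Step 1 on $Z$ and letting $\eta\to0$ gives
$$\inf_\tau\int r_\tau\,d\mu=0\qquad\text{for every }\mu.\tag{3.10}$$

*Step 3: Separation.* The functions $r_\tau$ are continuous on the compact space $\mathcal F\times B$. Suppose their convex hull misses the open convex set of continuous functions that are everywhere less than $\varepsilon$. The Hahn–Banach and Riesz theorems then give a probability measure $\mu$ with $\int r_\tau\,d\mu\geq\varepsilon$ for all $\tau$, contrary to (3.10).

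Some finite convex combination of residuals is therefore everywhere less than $\varepsilon$. Take its coefficients rational, and repeat schemes as needed. ■

The universal array can now be specified. For each $k\geq1$, make the following choices.

- Let $\varphi_k$ be a smooth probability density on $R^k$ with compact support in $\{\lambda:\lambda_i>0,\ \sum\lambda_i<1\}$. Put $L_k=k^4\int(|D\varphi_k|+\|D^2\varphi_k\|)$.
- Let $\mathcal F_k$ be the compact set of $C^1$ self-maps $f$ of the unit ball of $R^k$ such that $f$ and $Df$ are $L_k$-Lipschitz.
- Take a list of schemes from Theorem 3.6 for $\mathcal F_k$ and $\varepsilon=4^{-k}$. Let $a_k\geq1$ bound the number of occurrences of $g$ in each of them.
- Choose integers $R_k$ and $M_k$ with
$$R_k\geq16^ka_k^2(1+L_k)^{2a_k+2},\qquad M_k\geq16^k+k\sum_{i\leq k+1}a_iR_i.\tag{3.11}$$

PROCEDURE 3.7. Put $x_1=Y_0$, and then perform stages $k=1,2,\ldots$. In stage $k$, a *probe at $y$* is a period in which
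$$x_n=\Big(1-\frac1k\Big)y+\frac1k\Big[Y_0+\sum_{i=1}^k\lambda_i(Y_i-Y_0)\Big],$$
with $\lambda$ drawn independently from $\varphi_k$. Let $\xi_k$ be the last output preceding the stage.

*Preparation ($a_kR_k$ periods):* Draw a scheme uniformly from the $k$th list. Evaluate it from the initial point $\xi_k$, replacing each application of $g$ by the average output of $R_k$ probes at its argument. Call the result $y_k$. In any unused periods put $x_n=\xi_k$.

*Operation ($M_k$ periods):* Make $M_k$ probes at $y_k$. Let $I_k$ denote this set of periods.

Each $x_n$ is a convex combination of $Y_0,\ldots,Y_{n-1}$ whose coefficients depend only on the drawn schemes and vectors $\lambda$. Procedure 3.7 thus defines a random averaging array $H^*$ that can be drawn in advance. It is regular, since any fixed $Y_j$ has weight at most $1/k$ in all late stages $k$. The set $I^*\equiv\bigcup_kI_k$ is nonrandom, and has density one by (3.11).

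THEOREM 3.8. *Let Process 2.4 be run with the array $H^*$, for any $d$, $K$, $Q$, and $Y_0$. Let $\bar Y_k$ and $\bar g_k$ be the averages of $Y_n$ and $g(x_n)$ over $I_k$. Then, with probability one,*

(i) $\operatorname{dist}(x_n,\operatorname{Fix}g)\to0$ *as $n\to\infty$ in $I^*$;*

(ii) $\max_{n\in I_k}\big(|x_n-\bar Y_k|+|x_n-\bar g_k|\big)\to0$ *as $k\to\infty$.*

PROOF. By translation and scaling, assume that $Y_0=0$ and that $K$ lies in the unit ball. For $k\geq d$, regard $R^d$ as a subspace of $R^k$. Put $T_k\lambda=\sum_{i\leq k}\lambda_iY_i$. Let $V_k$ be the range of $T_k$, and $T_k^+$ its pseudoinverse.

Let $A_k$ be the event that $\xi_k\in V_k$ and $\|T_k^+\|\leq k$. Condition on the history before stage $k$, and suppose $A_k$ holds. Consider a modified stage in which each output outside $V_k$ is replaced by $0$. Let $g_k$ be the modified mean output on $K\cap V_k$, extended by zero elsewhere. Define
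$$f(y)=\int g_k(T_k\lambda/k)\,\varphi_k\big(\lambda-(k-1)T_k^+y\big)\,d\lambda,\qquad y\in R^k.$$
A change of variable shows that, for $y\in K\cap V_k$, this is the mean modified output of a probe at $y$. The values of $f$ lie in $K\cap V_k$. Differentiating $\varphi_k$ under the integral sign shows that $f\in\mathcal F_k$.

For the randomly drawn scheme $\tau$, therefore, $\mathrm E\,r_\tau(f,\xi_k)<4^{-k}$. Each average of $R_k$ probes has expected error at most $R_k^{-1/2}$. Later operations multiply such an error by at most $(1+L_k)^{a_k}$. Hence (3.11) gives
$$\mathrm E|y_k-\tau(f,\xi_k)|\leq\frac{4^{-k}}{1+L_k},\qquad\mathrm E|\bar Y_k-f(y_k)|\leq4^{-k}.$$
In the modified stage it follows that $\mathrm E|\bar Y_k-y_k|\leq3\cdot4^{-k}$.

The actual and modified stages can be coupled to agree until an output leaves $V_k$. Thus the event
$$\{A_k\text{ holds, all outputs of stage }k\text{ lie in }V_k,\text{ and }|\bar Y_k-y_k|>2^{-k}\}$$
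has probability at most $3\cdot2^{-k}$. By the Borel–Cantelli lemma it occurs only finitely often.

On every realization, the increasing spaces $V_k\subseteq R^d$ eventually equal the span of all outputs. From then on $\|T_k^+\|$ is nonincreasing, because $T_kT_k^{\mathsf T}$ is nondecreasing on that span. The first two conditions in the event therefore hold for all large $k$. Hence $|\bar Y_k-y_k|\to0$ almost surely.

In the actual process the vectors $Y_n-g(x_n)$ are martingale differences, so $\mathrm E|\bar Y_k-\bar g_k|^2\leq1/M_k$. Thus $|\bar Y_k-\bar g_k|\to0$ almost surely. Also $|x_n-y_k|\leq2/k$ on $I_k$. This proves (ii).

Finally, $\bar g_k$ is an average of values of $g$ at points within $2/k$ of $y_k$. Every cluster point of $(y_k)$ therefore belongs to $\operatorname{Fix}g$, which proves (i). ■

THEOREM 3.9. *Suppose Problem 2.1 satisfies* (F) *and* (U), *and let Procedure 2.2 be run with the array $H^*$. Then, with probability one,*

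(i) *the uniform distance from $\hat W_n$ to $\{U_\nu:\nu\text{ is self-confirming}\}$ tends to zero as $n\to\infty$ in $I^*$;*

(ii) *every weak cluster point of the empirical distributions $\nu_k$ of the policies $(\theta_n)_{n\in I_k}$ is self-confirming.*

PROOF. Let $K$ be the closed convex hull of $\hat W_1$ and the sections $W(\omega,\cdot)$. By (F) it is compact and finite-dimensional. Procedure 2.2 is then Process 2.4 with $Y_0=\hat W_1$, $x_n=\hat W_n$, and $Y_n=W(\omega_n,\cdot)$. Moreover, $\bar g_k=U_{\nu_k}$.

Suppose $\nu_k\to\nu$ weakly along a subsequence. By (U) and Theorem 3.8(ii),
$$\varepsilon_k\equiv\max_{n\in I_k}\|\hat W_n-U_\nu\|\to0$$
along that subsequence. Each $\theta_n$, $n\in I_k$, maximizes $U_\nu$ to within $2\varepsilon_k$. Hence $\int U_\nu\,d\nu=\max U_\nu$, and $\nu$ is self-confirming. Every subsequence of $(\nu_k)$ has a weakly convergent subsequence, so both assertions follow. ■

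For exact observations, randomization can be dispensed with once a modulus of continuity is prescribed.

THEOREM 3.10. *Let $\psi$ be continuous and nondecreasing on $[0,\infty)$, with $\psi(0)=0$. There is a nonrandom regular averaging array with the following property. Let $g$ be a self-map of a compact convex subset of any $R^d$, and suppose $|g(y)-g(y')|\leq c\,\psi(|y-y'|)$ for some constant $c$. Then, from every initial point, the process* (1.1) *satisfies*
$$\lim_n\frac1n\sum_{j=1}^n|g(x_j)-x_j|=0.$$

PROOF. Let $\mathcal G_k$ be the set of triples $(K,g,x)$ for which $K$ is a compact convex subset of the ball of radius $k$ in $R^k$, the map $g:K\to K$ has modulus $k\psi$, and $x\in K$. With the Hausdorff distance between graphs, $\mathcal G_k$ is compact and each $r_\tau$ is continuous on it.

When $Y_n=g(x_n)$, each point produced by $H^*$ is the value of a random scheme. Theorem 3.8, bounded convergence, and Fubini's theorem therefore give (3.10) for every probability measure on $\mathcal G_k$. Step 3 of the proof of Theorem 3.6 now gives a finite list of schemes whose average residual is less than $1/k$ throughout $\mathcal G_k$.

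Define a cycle of order $k$ as follows. Starting from the latest output, evaluate all schemes in the list. Suppose this takes $l_k$ periods. Then let $x_n$ run through their values $k^2(l_k+1)$ times. Since residuals are at most $2k$, the average residual over the cycle is at most $3/k$ on $\mathcal G_k$.

For $k=1,2,\ldots$ in turn, repeat the cycle of order $k$, at least once, until the elapsed time exceeds $k$ times the length of a cycle of order $k+1$. An unfinished cycle then occupies a vanishing fraction of the elapsed time. Any map as in the theorem belongs to $\mathcal G_k$, with every initial point, for all large $k$. The limit follows. Each output is used in only finitely many periods, so the array is regular. ■

REMARK. The conclusion implies that $x_n$ approaches the fixed points along a set of periods of density one, which may depend on $g$ and $x_0$. The choice $\psi(t)=1/\log(e+1/t)$ covers all Hölder maps.

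It remains to show that the exceptional periods are unavoidable.

THEOREM 3.11. *For every averaging array, random or not, and every initial point in the closed unit disk, there is a $C^\infty$ self-map of the disk with a unique fixed point such that, with probability one, the process* (1.1) *does not converge to that point.*

PROOF. Identify the plane with the complex numbers. Choose a smooth complex function $a$ on $[0,1]$ with $|a|\leq2$ and $a\neq1$ everywhere, such that $a=2$ on $[0,1/4]$ and $a=0$ on $[3/8,1]$. Put $g_0(x)=a(|x|)x$. Then $|g_0|\leq3/4$, and $|g_0(x)-x|\geq c_0>0$ for $|x|\geq1/4$.

Let $\chi:R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$, and zero outside $[-2,2]$. Put $r_k=c\,4^{-k^2}$. For a sequence $e=(e_1,e_2,\ldots)$ of binary digits, define
$$b_k=\sum_{j\leq k}e_jr_j,\qquad b(e)=\lim_kb_k,\qquad w_e(t)=\sum_{k\geq1}e_kr_k\,\chi\big(4^k(t-b_{k-1})\big).$$
Each $w_e$ is $C^\infty$. Take $0<c\leq1/4$ so small that $0\leq w_e<\min\{c_0,1/4\}$ and $|w_e'|<1$ for all $e$.

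Writing $x^1$ for the first coordinate, put
$$g_e(x)=g_0(x)-(w_e(x^1),0).$$
Since $w_e(b(e))=b(e)$, this self-map of the disk has the unique fixed point $(b(e),0)$. Two further properties will be used.

(A) If $e$ precedes $e'$ lexicographically, then $b(e)<b(e')$ and $w_e\leq w_{e'}$. Indeed, let $k$ be the first digit at which they differ. The later terms of $w_e$ sum to less than $r_k$, and are supported where the $k$th term of $w_{e'}$ equals $r_k$.

(B) If $t\neq b(e)$, then $w_{e'}(t)=w_e(t)$ whenever $e'$ shares sufficiently many initial digits with $e$. This holds because the supports of the later terms shrink to $b(e)$.

Fix a nonrandom array, and call $e$ *successful* if the process for $g_e$ converges to $(b(e),0)$. We show that only countably many sequences are successful.

Suppose first that $x_n^1=b(e)$ for some $n$, and take the least such $n$. By (B), $x_n$ is unchanged when all sufficiently late digits of $e$ are replaced by zeros. Thus $b(e)$ lies in a fixed countable set, and by (A) so does $e$.

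For any other successful $e$, choose $N$ such that $|x_n|\leq1/4$ for $n>N$. By (B), some finite initial string of $e$ determines the first $N$ outputs. Label $e$ by $N$ and this string.

Suppose $e$ precedes $e'$ and both have the same label. After period $N$, the first coordinate of an output for $e$ is $2x_n^1-w_e(x_n^1)$, and similarly for $e'$. This expression is increasing in $x_n^1$. Since the weights are nonnegative, (A) and induction give $x_n^1(e)\geq x_n^1(e')$ for all $n>N$. Taking limits gives $b(e)\geq b(e')$, contrary to (A). Each label is therefore used at most once, and the successful sequences are countable.

For a random array, draw the digits of $e$ by independent tosses of a fair coin. Success has probability zero for every realization of the array. By Fubini's theorem, some fixed $e$ fails for almost every realization. ■

REMARK. For equal weights, $|x_{n+1}-x_n|=O(1/n)$, so convergence along a set of density one would imply convergence of the full sequence. On the maps supplied by Theorem 3.11, equal weights therefore fail even in the sense of Theorem 3.8.

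## 4. CONCLUSION

For continuous problems with finite-dimensional return functions, a linear criterion filter with myopic control can be stabilized without any knowledge of how policies affect states. One random array of nonnegative weights brings the estimates to the self-confirming set, outside a fixed set of periods of density zero. The same array makes Mann's process a general method for finding Brouwer fixed points. From dimension two onward, infinitely many exceptional periods must be allowed.

The results concern approach to the set of equilibria, and no rate of convergence is obtained. The null set in Theorem 3.8 may depend on the problem. It remains open whether one nonrandom array can serve for all continuous maps, and whether the restriction to finite dimensions can be removed.
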